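# Two fixed orderings match randomized ART up to a constant factor, with an application to the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Ax=b$ be a consistent system of $M$ linear equations whose rows $a_j$ have length one, and let $\lambda$ be the smallest positive eigenvalue of $A^TA$. The *algebraic reconstruction technique* (ART) visits the rows one at a time, with the step

$$x\leftarrow x+(b_j-\langle a_j,x\rangle)a_j .$$

If the rows are drawn independently and uniformly, $M$ steps multiply the mean square error by at most $e^{-\lambda}$. It is known that, for some $A$, every cyclic order is slower than this by a factor of order $M^2$. We prove that two orders always suffice. For every $A$ there are two permutations of the rows, depending only on $A$, such that one sweep in each multiplies the error by at most $e^{-c\lambda}$, where $c>0$ is an absolute constant. The proof establishes existence; it does not give an efficient way to find the permutations.

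For blocks of arbitrary size, two random permutations, drawn once and then reused, give the corresponding bound with probability $1-\eta$, with the exponent divided by $\log^2(2M/\eta)$. For fixed $\eta$, this loss is sharp up to a factor $(\log\log M)^2$.

As applications we obtain a Gauss–Seidel preconditioner whose condition number bound does not involve the largest eigenvalue, and a row-action method for the split feasibility problem with arbitrary closed convex sets. For rows of length at most one, the latter uses no matrix inverse, yet satisfies, up to an absolute constant, the standard convergence estimates of the method that inverts $I+A^TA$.

## 1. Introduction

Let $A$ be a nonzero real $M$ by $N$ matrix, and let $C\subseteq R^N$ and $Q\subseteq R^M$ be nonempty, closed and convex. The *split feasibility problem* (SFP) asks for a point of $C$ that $A$ maps into $Q$. The first algorithms for it, due to Censor and Elfving [4], require matrix inverses. Byrne's *CQ* algorithm [3] avoids them, at the price of a step size below $2/L$, where $L$ is the largest eigenvalue of $A^TA$.

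Byrne also introduced a block-iterative version, the BI*CQ* algorithm, which contains the ART of Kaczmarz [7] and of Gordon, Bender and Herman [5]. From experience with related methods, he expected that cycling through many small blocks would give a substantial acceleration. In this paper we determine, for linear equations, how much acceleration a fixed schedule can guarantee. We then use the answer to treat the general SFP.

Divide the rows of $A$ into nonzero blocks $A_1,\dots,A_J$, and divide $b$ accordingly. Let $M_j$ be the number of rows of $A_j$ and $L_j$ the largest eigenvalue of $A_j^TA_j$. Choose step sizes $\gamma_j>0$ with $\gamma_jL_j\leqslant\omega<2$. We study the following variant of the BI*CQ* algorithm for $C=R^N$ and $Q=\{b\}$.

**Algorithm 1.1 (the two-order algorithm).** *Fix permutations $\sigma_1,\sigma_2$ of $\{1,\dots,J\}$ and any $x^0$. To obtain $x^{k+1}$ from $x^k$, apply the step*

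$$x\leftarrow x+\gamma_jA_j^T(b_j-A_jx) \tag{1.1}$$

*for $j=\sigma_1(1),\dots,\sigma_1(J)$, and then for $j=\sigma_2(1),\dots,\sigma_2(J)$.*

Throughout, we write

$$S=\sum_{j=1}^J\gamma_jA_j^TA_j$$

and let $\lambda$ be the smallest positive eigenvalue of $S$. The ART is the case of single rows of length one and $\gamma_j=1$, so that $S=A^TA$. We describe earlier work in that case.

The *CQ* algorithm, here the Landweber method, reduces the error by a factor of about $1-\lambda/L$ in each pass through the data. Strohmer and Vershynin [14] showed that $M$ independent, uniformly chosen ART steps multiply the mean square error by at most $(1-\lambda/M)^M\leqslant e^{-\lambda}$. The exponent gains a factor of order $L$, and $L$ can be as large as $M$. For the equivalent coordinate descent method, a new random permutation in every sweep also gives the randomized complexity; see Lee and Wright [8] for a special family and the recent preprint [19] for the general case.

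For fixed orders the picture has been different, although the practical importance of the order is well known [6]. Worst-case estimates for a given order go back to Oswald [12]; see also Yu and Diakonikolas [18]. The result closest to ours is due to Oswald and Zhou [13]. Using the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [10], they found an order with guaranteed factor $1-c\lambda/L^2$ per sweep, or $1-c\lambda/L$ after suitable under-relaxation. This recovers the Landweber rate, but gives no acceleration.

No choice of a single order can give the randomized rate in general, as the following example of Sun and Ye [15] shows. Let $M\geqslant3$ and

$$a_j=\sqrt{1-\epsilon}\,e_0+\sqrt\epsilon\,e_j ,$$

where $e_0,\dots,e_M$ are orthonormal. Then $\lambda=\epsilon$, and all orders are equivalent. Let $u_n$ be the residual corrected at the $n$th step. The first $M$ residuals can be prescribed freely, and afterwards

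$$u_n=-(1-\epsilon)(u_{n-1}+\dots+u_{n-M+1}).$$

This recurrence has the solution $u_n=\xi^n$ whenever $\xi\neq1$ and $\xi^M(1-\epsilon/\xi)=1-\epsilon$. As $\epsilon\to0$, the root near $e^{2\pi i/M}$ satisfies

$$|\xi|^M=1-\epsilon\,(1-\cos(2\pi/M))+O(\epsilon^2).$$

The rate per sweep is therefore at most of order $\lambda/M^2$. Alternating an order with its reverse does not remove this gap in the worst case [17].

The slow vectors in the example are those whose coordinates vary slowly along the chosen order. This suggests using a second order along which they vary rapidly. We show that a suitable pair of orders exists for every matrix, and that it gives the randomized rate up to an absolute constant in the exponent.

The proof assigns a time to each visit of a block and regards the iterates as a path. We smooth each spectral component of this path on its own time scale. We then choose the times so that no smoothed path can be small at all the visits unless it is small throughout. As in [13], the nonconstructive ingredient is the theorem of [10].

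## 2. Convergence of the two-order algorithm

For a permutation $\sigma$, let $E_\sigma$ be the product of the matrices $I-\gamma_jA_j^TA_j$, applied in the order $\sigma$, and put $E=E_{\sigma_2}E_{\sigma_1}$. If $Ax=b$ is consistent and $\hat x$ is the solution nearest to $x^0$, then $x^0-\hat x$ lies in the range of $A^T$ and

$$x^k-\hat x=E^k(x^0-\hat x).$$

Inequalities between symmetric matrices are meant in the sense of quadratic forms. The letter $c$ denotes positive absolute constants, not always the same.

**Theorem 2.1.** *There are absolute constants $c>0$ and $K\geqslant4$ such that the inequalities*

$$I-E^TE\geqslant\frac{c(2-\omega)}{\ell}\,S(\ell I+S)^{-1}, \tag{2.1}$$

$$\|Ex\|\leqslant\exp\!\big(-c(2-\omega)\lambda/\ell^2\big)\|x\|\qquad\text{for all $x$ in the range of $A^T$} \tag{2.2}$$

*hold in each of the following senses.*

*(a) If every block has at most $m$ rows and $\ell=Km^3$, they hold for some pair $\sigma_1,\sigma_2$.*

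*(b) If $0<\eta<1$ and $\ell=K\log(2M/\eta)$, they hold with probability at least $1-\eta$ for independent, uniformly random $\sigma_1,\sigma_2$.*

*In both cases $E$ may be replaced by the single sweep $E_{\sigma_1}$, provided that*

$$\gamma_j\|A_jS^+A_j^T\|\leqslant2/\ell\qquad\text{for all }j, \tag{2.3}$$

*where $S^+$ is the pseudo-inverse of $S$.*

**Corollary 2.1.** *Let the rows of $A$ have length one. There are two orders, depending only on $A$, for which the ART satisfies*

$$\|x^k-\hat x\|\leqslant e^{-ck\lambda}\|x^0-\hat x\|$$

*for every consistent right-hand side and every $x^0$, and for which*

$$c\,S(I+S)^{-1}\leqslant I-E^TE\leqslant32\,S(I+S)^{-1}. \tag{2.4}$$

*The upper bound in (2.4) holds for every pair of orders.*

Thus one pair is nearly optimal for all starting vectors at once. In one cycle it removes at least a fixed fraction of the squared error that any other pair could remove.

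**Corollary 2.2.** *Let the rows of $A$ have length one, let $p_1,\dots,p_M$ be positive probabilities, and let $\lambda_p$ be the smallest positive eigenvalue of $\sum_jp_ja_ja_j^T$. There is a periodic choice of rows, of period $n\leqslant4M$, such that each period of the ART multiplies the error by at most $e^{-cn\lambda_p}$, for every consistent right-hand side and every starting vector.*

For comparison, $n$ independent draws from $p$ multiply the mean square error, for the worst starting vector, by a factor between $(1-\lambda_p)^{2n}$ and $(1-\lambda_p)^n$. The upper bound is the argument of [14], and the lower bound comes from the mean iterate.

Theorem 2.1 also supports Byrne's preference for small blocks. With $\gamma_j=1/L_j$, splitting a block can only increase $S$. If each $L_j$ is comparable to $L/J$, then $S$ is comparable to $JA^TA/L$, which is $J$ times the matrix governing a *CQ* step.

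### 2.1. Some preliminary results

All the matrices $I-\gamma_jA_j^TA_j$ fix the null space of $A$ and preserve its orthogonal complement. We restrict to that complement and assume that $S$ is positive definite. Put

$$B_j=\gamma_j^{1/2}A_j,\qquad D_j=\ell^{-1/2}B_j,\qquad R=S/\ell=\sum_jD_j^TD_j .$$

Then $\|D_j\|^2\leqslant2/\ell\leqslant1$. If the current error is $x$ and $u=B_jx$, the next error is $x-B_j^Tu$, and

$$(2-\omega)\|u\|^2\leqslant\|x\|^2-\|x-B_j^Tu\|^2\leqslant2\|u\|^2. \tag{2.5}$$

Let $T$, the number of sweeps, be $1$ or $2$. A *path* is an absolutely continuous vector function on $[0,T]$ with square-integrable derivative. The paths form a Hilbert space with norm given by

$$|y|_R^2=\int_0^T\big(\|R^{1/2}y\|^2+\|R^{-1/2}\dot y\|^2\big)\,dt .$$

If $\bar y$ is the mean value of $y$, then

$$|y|_R^2=|y-\bar y|_R^2+T\|R^{1/2}\bar y\|^2. \tag{2.6}$$

**Lemma 2.1.** *Every path satisfies $\langle R(I+R)^{-1}y(0),y(0)\rangle\leqslant|y|_R^2$. If $\bar y=0$, then $\|y(t)\|\leqslant|y|_R$ for all $t$.*

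**Proof.** After diagonalizing $R$, we may assume that $y$ is scalar and $R=r>0$. For given $y(0)$, the norm is minimized by a multiple of $\cosh r(T-t)$, and its minimum square is $\tanh(rT)\,y(0)^2$. Since $\tanh r\geqslant r/(1+r)$, the first claim follows. If $\bar y=0$, then $y$ vanishes somewhere, so that

$$y(t)^2\leqslant2\int_0^T|y\dot y|\leqslant\int_0^T(ry^2+\dot y^2/r).\qquad\square$$

A *visit* $\mu$ consists of a block and a time $t_\mu\in(0,T)$. We write $B_\mu$ and $D_\mu$ for the matrices of its block. For any finite set of visits with distinct times, define block matrices $\Gamma$ and $\Lambda$ by

$$\Gamma_{\mu\nu}=D_\mu e^{-|t_\mu-t_\nu|R}D_\nu^T,\qquad
\Lambda_{\mu\nu}=\begin{cases}\Gamma_{\mu\nu}&\text{if }t_\mu>t_\nu,\\0&\text{otherwise.}\end{cases} \tag{2.7}$$

The difference $\Gamma-\Lambda-\Lambda^T$ is block diagonal, with blocks $D_\mu D_\mu^T$. Given vectors $u_\mu$, let

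$$w(t)=\sum_{t_\mu<t}e^{-(t-t_\mu)R}B_\mu^Tu_\mu . \tag{2.8}$$

Expanding the square and integrating each term gives

$$\int_0^\infty\|R^{1/2}w\|^2dt=\frac\ell2\langle\Gamma u,u\rangle . \tag{2.9}$$

In particular, $\Gamma$ is positive semidefinite.

We use two published results.

* **Marcus, Spielman and Srivastava** [10, theorem 1.4]. If $g_p$ are finitely many independent, finitely supported random vectors with $\sum_p\mathbb E\,g_pg_p^T=I$ and $\mathbb E\|g_p\|^2\leqslant\epsilon$, then $\|\sum_pg_pg_p^T\|\leqslant(1+\sqrt\epsilon)^2$ for some outcome.
* **The matrix Rademacher inequality** [16, theorem 4.1]. If $H_p$ are finitely many symmetric $d$ by $d$ matrices and $\varepsilon_p$ are independent uniform signs, then $\|\sum_p\varepsilon_pH_p\|\geqslant s$ with probability at most $2d\exp\big(-s^2/(2\|\sum_pH_p^2\|)\big)$.

**Lemma 2.2.** *Let $(Y_p,Y_p')$ be finitely many pairs of positive semidefinite $d$ by $d$ matrices, each of norm at most $\delta$, with $\sum_p(Y_p+Y_p')\leqslant3I$. For signs $\varepsilon_p$, put $\Delta=\|\sum_p\varepsilon_p(Y_p-Y_p')\|$.*

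*(a) If all the matrices have rank at most $r$ and $r\delta\leqslant1$, then $\Delta\leqslant11(r^3\delta)^{1/2}$ for some signs.*

*(b) For independent uniform signs, $\Delta\leqslant(12\,\delta\log(2d/\eta))^{1/2}$ with probability at least $1-\eta$.*

**Proof.** Part (b) follows from

$$\sum_p(Y_p-Y_p')^2\leqslant2\delta\sum_p(Y_p+Y'_p)\leqslant6\delta I.$$

For (a), write $Y_p=\sum_{i=1}^rv_{pi}v_{pi}^T$ and $Y_p'=\sum_{i=1}^rv_{pi}'v_{pi}'^T$. Choose independent uniform signs $\varepsilon_p$. To define $g_p$, start from

$$\sqrt2\,(v_{p1},\dots,v_{pr},v'_{p1},\dots,v'_{pr}),$$

exchange the two halves if $\varepsilon_p=-1$, and multiply each of the $2r$ components by a further independent sign. Then $\|g_p\|^2\leqslant4r\delta$, and $\sum_p\mathbb E\,g_pg_p^T$ is block diagonal and at most $3I$.

Adjoin deterministic vectors of squared length at most $4r\delta$ to make the total expectation equal to $3I$. The theorem of [10], after scaling, gives an outcome with

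$$\sum_p(g_pg_p^T-\mathbb E\,g_pg_p^T)\leqslant\big(4\sqrt{3r\delta}+4r\delta\big)I\leqslant11\sqrt{r\delta}\,I .$$

The $i$th diagonal block on the left is $\sum_p\varepsilon_p(v_{pi}v_{pi}^T-v_{pi}'v_{pi}'^T)$, and the $(r+i)$th is its negative. Each therefore has norm at most $11\sqrt{r\delta}$. Summing over $i\leqslant r$ completes the proof. □

### 2.2. Choosing the times of the visits

A *label* is a time $\zeta=t\in(0,1)$ if $T=1$, and a pair $\zeta=(t,s)\in(0,1)\times(1,2)$ if $T=2$. Giving one label to each block specifies $TJ$ visits. When their times are distinct, sorting them gives $T$ consecutive sweeps.

The next proposition is proved by repeated halving, a device used with the theorem of [10] in [1] and [11]. Here each halving must also preserve the norm of the nonsymmetric matrix $\Lambda$, up to a summable error.

**Proposition 2.1.** *Let $V_j(\zeta)$ be operators from a real Hilbert space into $R^{2M_j}$, depending continuously on $\zeta$, with $\|V_j(\zeta)\|^2\leqslant8/\ell$. Suppose that*

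$$\bar X=\sum_j\int V_j(\zeta)^*V_j(\zeta)\,d\zeta$$

*has norm at most $2$. If $K$ is a sufficiently large absolute constant and $\ell$ is as in theorem 2.1(a), there are labels $\zeta_1,\dots,\zeta_J$, with distinct times, such that*

$$\|\Lambda\|\leqslant2,\qquad\Big\|\sum_jV_j(\zeta_j)^*V_j(\zeta_j)-\bar X\Big\|\leqslant\frac12 . \tag{2.10}$$

*If $\ell$ is as in theorem 2.1(b), independent uniform labels satisfy (2.10) with probability at least $1-\eta$.*

**Proof.** At *stage $k$*, each block will have $2^k$ labels. Let $\Lambda_k$ and $\Gamma_k$ be $2^{-k}$ times the matrices (2.7) formed from all their visits. Let $X_k$ be $2^{-k}$ times the sum of all their operators $V_j(\zeta)^*V_j(\zeta)$. We start at a large stage $n$ and descend to stage $0$.

*The initial stage.* Draw $2^n$ independent uniform labels for each block. Their times are almost surely distinct. We claim that, with probability tending to one as $n\to\infty$,

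$$\|\Lambda_n\|\leqslant3/2,\qquad\|X_n-\bar X\|\leqslant1/4. \tag{2.11}$$

The second inequality is the law of large numbers in the Hilbert–Schmidt norm.

For the first, consider on $L^2([0,T];R^M)$ the integral operator with kernel

$$h_{ij}(t,t')=\mathbf 1_{\{t>t'\}}D_ie^{-(t-t')R}D_j^T .$$

It is a compression of the convolution operator with Fourier symbol $D(i\varphi I+R)^{-1}D^T$, where $D$ is obtained by stacking the $D_j$. Since $D^TD=R$, the norm of this symbol is $\|R(i\varphi I+R)^{-1}\|\leqslant1$.

Divide $[0,T]$ into intervals of length $2^{-n}$. Let $q_j$ be the step function whose successive values on them are the times of block $j$, in increasing order. Then $\|\Lambda_n\|$ is the norm of the integral operator with kernel $h_{ij}(q_i(t),q_j(t'))$. By the Glivenko–Cantelli theorem, each $q_j$ converges to the identity. The kernels therefore converge boundedly for $t\neq t'$, and hence in the Hilbert–Schmidt norm. This proves the claim.

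*One halving.* Let $k\geqslant1$, and suppose that $\|\Lambda_k\|\leqslant2$ and $\|X_k-\bar X\|\leqslant1/2$. Then $0\leqslant\Gamma_k\leqslant5I$. Every block of $\Lambda_k$ is either zero or the corresponding block of $\Gamma_k$, so for each visit $\mu$ we have

$$(\Lambda_k\Lambda_k^T+\Lambda_k^T\Lambda_k)_{\mu\mu}\leqslant(\Gamma_k^2)_{\mu\mu}\leqslant5(\Gamma_k)_{\mu\mu}\leqslant\frac{10}{2^k\ell}I. \tag{2.12}$$

Put $\theta_k=(k2^{-k}/K)^{1/3}\leqslant1$. Take a singular value decomposition $\Lambda_k=U_1\Sigma U_2^T$, and let

$$Z_i=U_i(\Sigma-\theta_kI)_+U_i^T,\qquad i=1,2,$$

where the subscript $+$ denotes the positive part. Then

$$\|Z_i\|\leqslant\|\Lambda_k\|,\qquad Z_1\leqslant\Lambda_k\Lambda_k^T/\theta_k,\qquad Z_2\leqslant\Lambda_k^T\Lambda_k/\theta_k .$$

The matrix $U_1(\Sigma-\theta_kI)_+U_2^T$ differs from $\Lambda_k$ by at most $\theta_k$ in norm. Hence every coordinate projection $\Pi$ satisfies

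$$\|\Pi\Lambda_k\Pi\|\leqslant\theta_k+\|\Pi Z_1\Pi\|^{1/2}\|\Pi Z_2\Pi\|^{1/2}. \tag{2.13}$$

For a label $\zeta$ of block $j$, let $\Pi_\zeta$ project onto the coordinates of its one or two visits, and define

$$Y_\zeta=Z_1^{1/2}\Pi_\zeta Z_1^{1/2}\ \oplus\ Z_2^{1/2}\Pi_\zeta Z_2^{1/2}\ \oplus\ 2^{-k}V_j(\zeta)^*V_j(\zeta).$$

These operators are positive semidefinite. Their sum is $Z_1\oplus Z_2\oplus X_k\leqslant3I$. The rank of $Y_\zeta$ is at most $6M_j$, so all the ranges lie in a space of dimension $d\leqslant6\cdot2^kM$. By (2.12),

$$\|Y_\zeta\|\leqslant\delta:=\frac{20}{2^k\ell\theta_k}.$$

Pair the labels within each block, in the order in which they were drawn. Apply lemma 2.2, and keep from each pair the label whose operator receives the positive sign.

In case (a), take $r=6m$. Then $r^3\delta\leqslant4320\,\theta_k^2$, which is at most one when $K$ is large. In case (b), use fresh random signs and allow failure probability $2^{-k}\eta$. The resulting logarithm, at most $\log(12\cdot4^kM/\eta)$, is bounded by a constant multiple of $k\log(2M/\eta)$. In either case we obtain $\Delta\leqslant K_1\theta_k$, with an absolute constant $K_1$ that does not depend on $K$.

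Twice the sum of the retained $Y_\zeta$ differs from the full sum by at most $\Delta$ in norm. Let $\Pi$ project onto the retained visits. The first two direct summands give

$$2\|\Pi Z_i\Pi\|=2\|Z_i^{1/2}\Pi Z_i^{1/2}\|\leqslant\|\Lambda_k\|+\Delta .$$

Since $\Lambda_{k-1}$ is the restriction of $2\Pi\Lambda_k\Pi$ to the retained visits, (2.13) and the third direct summand give

$$\|\Lambda_{k-1}\|\leqslant\|\Lambda_k\|+(K_1+2)\theta_k,\qquad\|X_{k-1}-X_k\|\leqslant K_1\theta_k .$$

*Conclusion.* Choose $K$ so large that $(K_1+2)\sum_{k\geqslant1}\theta_k\leqslant1/4$. Starting from (2.11), the hypotheses of the halving step then persist down to stage $0$, where they are (2.10). This settles case (a).

In case (b), the pairings and signs do not depend on the values of the labels. The final labels are therefore independent and uniform, whatever $n$ is. They violate (2.10) with probability at most $\eta+o(1)$. Letting $n\to\infty$ completes the proof. □

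For a set of visits and a path $y$, put

$$\Phi(y)=\sum_\mu\|D_\mu y(t_\mu)\|^2+\int_0^T\|R^{-1/2}\dot y\|^2dt .$$

The second order is used in the next proposition. Subtracting the two observations made by a block removes the constant part of the path, for which lemma 2.1 gives no pointwise bound.

**Proposition 2.2.** *The following statements hold for some labels when $\ell$ is as in theorem 2.1(a), and with probability at least $1-\eta$ for independent uniform labels when $\ell$ is as in theorem 2.1(b).*

*(i) If $T=2$, then $\|\Lambda\|\leqslant2$ and $|y|_R^2\leqslant32\,\Phi(y)$ for every path $y$.*

*(ii) If $T=1$ and (2.3) holds, then $\|\Lambda\|\leqslant2$ and, for every path $y$,*

$$|y|_R^2\leqslant2\,\Phi(y),\qquad\sum_\mu\|D_\mu y(t_\mu)\|^2\leqslant\tfrac32|y|_R^2 . \tag{2.14}$$

**Proof.** We begin with (ii). Condition (2.3) says that $\|D_jR^{-1/2}\|^2\leqslant2/\ell$. By lemma 2.1 and (2.6),

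$$\|D_jy(t)\|\leqslant(2/\ell)^{1/2}\big(\|R^{1/2}\bar y\|+|y-\bar y|_R\big)\leqslant2\ell^{-1/2}|y|_R .$$

Apply proposition 2.1 with $V_j(t)y=(D_jy(t),0)$. The quadratic form of $\bar X$ is $\int_0^1\|R^{1/2}y\|^2$. Hence $\sum_\mu\|D_\mu y(t_\mu)\|^2$ differs from this integral by at most $|y|_R^2/2$, which gives (2.14).

For (i), let $\mathcal H$ be the space of paths on $[0,2]$ with mean zero. On $\mathcal H\oplus\mathcal H$ define

$$V_j(t,s)(z,z')=\big(D_j(z(t)-z(s)),\ D_jz'(t)\big).$$

Lemma 2.1 gives $\|V_j(t,s)\|^2\leqslant8/\ell$. On the first summand, the form of $\bar X$ is

$$\int_0^1\!\!\int_1^2\|R^{1/2}(z(t)-z(s))\|^2\,ds\,dt=\int_0^2\|R^{1/2}z\|^2+2\Big\|R^{1/2}\!\int_0^1z\Big\|^2 ,$$

because the integrals of $z$ over the two unit intervals are opposite. This is at most $2|z|_R^2$. On the second summand the form is at most $|z'|_R^2$. Proposition 2.1 therefore applies, and for every $z\in\mathcal H$ it gives

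$$\sum_j\|D_j(z(t_j)-z(s_j))\|^2\geqslant\int_0^2\|R^{1/2}z\|^2-\tfrac12|z|_R^2,\qquad
\sum_j\|D_jz(t_j)\|^2\leqslant\tfrac32|z|_R^2 .$$

Now take $z=y-\bar y$. Since $z(t_j)-z(s_j)=y(t_j)-y(s_j)$, the first inequality yields

$$\tfrac12|z|_R^2\leqslant2\sum_\mu\|D_\mu y(t_\mu)\|^2+\int_0^2\|R^{-1/2}\dot y\|^2\leqslant2\Phi(y).$$

The second then yields

$$\|R^{1/2}\bar y\|^2=\sum_j\|D_j\bar y\|^2\leqslant2\sum_j\|D_jy(t_j)\|^2+3|z|_R^2\leqslant14\,\Phi(y).$$

Substitution in (2.6) proves (i). □

### 2.3. Proof of the convergence theorem

Take $T=1$ if (2.3) holds, and $T=2$ otherwise. Choose labels as in proposition 2.2, and order the visits by time. Independent uniform labels produce independent uniform permutations.

If $T=1$, we shall prove both inequalities for $E_{\sigma_1}$. They then hold for $E$ with any $\sigma_2$, because $\|Ex\|\leqslant\|E_{\sigma_1}x\|$.

*Proof of (2.1).* Let $x(t)$ be the error after all the visits before time $t$, starting from $x(0)=x$. Then

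$$x(t)=x-\sum_{t_\mu<t}B_\mu^Tu_\mu,\qquad u_\mu=B_\mu x(t_\mu).$$

Define $w$ by (2.8), and put $y(t)=x(t)+w(t)$. The jumps cancel, so $y$ is a path, with

$$y(0)=x,\qquad\dot y=-Rw,\qquad D_\mu y(t_\mu)=\ell^{-1/2}u_\mu+\ell^{1/2}(\Lambda u)_\mu .$$

Since $\|\Lambda\|\leqslant2$ and $\|\Gamma\|\leqslant5$, equation (2.9) gives

$$\Phi(y)\leqslant9\ell\|u\|^2+\tfrac52\ell\|u\|^2\leqslant12\,\ell\|u\|^2. \tag{2.15}$$

Combining this with lemma 2.1, proposition 2.2 and (2.5), we find that

$$\langle S(\ell I+S)^{-1}x,x\rangle\leqslant|y|_R^2\leqslant384\,\ell\|u\|^2\leqslant\frac{384\,\ell}{2-\omega}\big(\|x\|^2-\|x(T)\|^2\big).$$

This is (2.1).

*Proof of (2.2).* Let $\rho=\lambda/\ell$, the smallest eigenvalue of $R$. If $\rho<84$, then (2.2) follows directly from (2.1), after decreasing $c$. Suppose that $\rho\geqslant84$. Then (2.3) holds, so $T=1$ and (2.14) is available.

Consider an interval $[\alpha,\beta)\subseteq[0,1]$ whose length $h$ satisfies $\rho h\geqslant84$. Restart the preceding construction at time $\alpha$, so that $u$ and $w$ now involve only the visits in this interval. Their matrices $\Lambda$ and $\Gamma$ are principal submatrices of the original ones. The contribution of the interval to $\Phi(y)$ is therefore at most $12\ell\|u\|^2$.

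We also have

$$\|w(t)\|^2\leqslant5\ell\|u\|^2\qquad(\alpha\leqslant t\leqslant\beta). \tag{2.16}$$

To see this, apply (2.9) to the visits in $[\alpha,t)$ alone. The part of the integral over $(t,\infty)$ is then $\|w(t)\|^2/2$.

Extend $y$ to $[0,1]$ by $e^{-(\alpha-t)R}y(\alpha)$ on the left and $e^{-(t-\beta)R}y(\beta)$ on the right. A path of the form $e^{-|t-t_0|R}v$ has squared norm at most $2\|v\|^2$. By the second inequality in (2.14), its squared observations sum to at most $3\|v\|^2$. Its derivative contributes at most $\|v\|^2/2$ on either side of $t_0$. The first inequality in (2.14) now gives

$$|y|_R^2\leqslant24\,\ell\|u\|^2+7\big(\|y(\alpha)\|^2+\|y(\beta)\|^2\big).$$

By (2.5) and (2.16),

$$\|y(\alpha)\|^2\leqslant\|x(\beta)\|^2+2\|u\|^2,\qquad\|y(\beta)\|^2\leqslant2\|x(\beta)\|^2+10\,\ell\|u\|^2 .$$

Consequently $|y|_R^2\leqslant108\,\ell\|u\|^2+21\|x(\beta)\|^2$.

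On the other hand, throughout the interval,

$$\|x(\beta)\|^2\leqslant\|x(t)\|^2\leqslant2\|y(t)\|^2+10\,\ell\|u\|^2 .$$

Multiplying by $\rho$ and integrating, we obtain

$$\rho h\|x(\beta)\|^2\leqslant2|y|_R^2+10\rho h\ell\|u\|^2\leqslant42\|x(\beta)\|^2+(216+10\rho h)\,\ell\|u\|^2 .$$

Since $\rho h\geqslant84$, this implies $\|x(\beta)\|^2\leqslant26\,\ell\|u\|^2$. By (2.5),

$$\|x(\alpha)\|^2\geqslant\Big(1+\frac{2-\omega}{26\,\ell}\Big)\|x(\beta)\|^2 .$$

Divide $[0,1)$ into $\lfloor\rho/84\rfloor\geqslant\rho/168$ equal intervals and multiply these inequalities. The result is (2.2), and the theorem is proved. □

### 2.4. Proofs of the corollaries

The rate in corollary 2.1 and the lower bound in (2.4) are theorem 2.1(a) with $m=\omega=1$.

For the upper bound, let $\tilde A$ list the $2M$ rows in the order visited, and let $U$ be the strictly lower triangular part of $\tilde A\tilde A^T$. The residuals satisfy $(I+U)u=\tilde Ax$. Since $I+U+U^T=\tilde A\tilde A^T\geqslant0$, we have $\langle(I+U)u,u\rangle\geqslant\|u\|^2/2$. Therefore

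$$\|x\|^2-\|Ex\|^2=\|u\|^2\leqslant4\|\tilde Ax\|^2=8\langle Sx,x\rangle .$$

Also $0\leqslant I-E^TE\leqslant I$. Write $x=x'+x''$, according to whether the eigenvalues of $S$ are at most one or greater than one. Then

$$\langle(I-E^TE)x,x\rangle\leqslant16\langle Sx',x'\rangle+2\|x''\|^2\leqslant32\langle S(I+S)^{-1}x,x\rangle .$$

For corollary 2.2, repeat the $j$th row $\lceil Mp_j\rceil$ times. The new system has at most $2M$ rows and the same solutions, and its matrix $S$ is at least $M\sum_jp_ja_ja_j^T$. Apply corollary 2.1 to it. □

## 3. The Gauss–Seidel method

A fixed schedule defines a fixed linear operator. Following it by its reverse makes that operator symmetric, so it can be accelerated by conjugate gradients, as in Björck and Elfving [2].

Let $H$ be symmetric positive definite with unit diagonal, and let $\lambda$ be its smallest eigenvalue. Apply four Gauss–Seidel sweeps to $Hv=g$, starting from zero, in the orders $\sigma_1$, $\sigma_2$, $\sigma_2$ reversed and $\sigma_1$ reversed. Write the result as $\Omega g$.

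**Proposition 3.1.** *For every such $H$ there are two orders for which $\Omega$ is symmetric and*

$$c\,(I+H)^{-1}\leqslant\Omega\leqslant32\,(I+H)^{-1}.$$

*The eigenvalues of $\Omega H$ then lie in $[c\lambda/2,\,1]$.*

**Proof.** Write $H=AA^T$ with $A$ square. The rows of $A$ have length one. The substitution $x=A^T(v-H^{-1}g)$ turns each Gauss–Seidel step into an ART step for $Ax=0$. Each ART step is a symmetric matrix, so the four sweeps act as $E^TE$. Hence

$$A^T\Omega A=I-E^TE .$$

Since $S(I+S)^{-1}=A^T(I+H)^{-1}A$, the first claim is (2.4). The matrix $\Omega H$ is similar to $I-E^TE$, and $\lambda\leqslant1$, which gives the second. □

Conjugate gradients with this preconditioner therefore reduce the energy norm of the error by a factor $\epsilon$ in $O(\lambda^{-1/2}\log(2/\epsilon))$ sweeps. This agrees with the number of coordinate steps guaranteed for accelerated randomized coordinate descent by Lee and Sidford [9].

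## 4. Why the logarithm is needed

We show that the loss in theorem 2.1(b) cannot be avoided by choosing the orders well when the blocks are large. Nor can it be avoided for single rows when the orders are random.

**Proposition 4.1.** *For every integer $q\geqslant20$ there are systems with $\gamma_j=L_j=1$, $\lambda=q/2$ and $\log M$ comparable to $q\log q$, for which the spectral radius of $E$ is at least $\exp(-4\pi^2\lambda/q^2)$:*

*(a) for every pair of orders, in a system whose blocks each have orthonormal rows;*

*(b) with probability at least $1-e^{-q}$ for two independent uniform orders, in a system whose blocks are single rows.*

**Proof.** Consider $q$ unit rows in the plane, at the angles $i\pi/q$ for $i=1,\dots,q$. Their outer products sum to $(q/2)I$. Suppose that each of the two sweeps visits them in increasing or in decreasing order. Then successive lines, including those at the junctions of sweeps and cycles, meet at an angle of at most $\pi/q$. A vector on the last line visited is an eigenvector of the cycle, with eigenvalue of modulus at least

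$$\cos^{2q}(\pi/q)\geqslant1-\pi^2/q\geqslant e^{-2\pi^2/q}.$$

For (a), let $J=q^2$. Take one orthogonal copy of this planar system for each $q$-tuple $(j_1,\dots,j_q)$ of distinct block indices, and put its $i$th row into block $j_i$. By the Erdős–Szekeres theorem, any two orders have $q$ blocks that they visit in the same or in opposite sequence. The copy belonging to that tuple has the required eigenvalue. Here $q\cdot q!\leqslant M\leqslant q^{2q+1}$.

For (b), take $q(q!)^2$ orthogonal copies and treat each row as a block. Each copy is visited in increasing order by both sweeps with probability $(q!)^{-2}$, independently of the other copies. With probability at least $1-e^{-q}$, this happens for some copy. □

In both examples, (2.2) forces $\ell$ to be at least a constant multiple of $q$, and $q$ is comparable to $\log M/\log\log M$.

The same construction shows that the orders in corollary 2.1 must depend on $A$. Given two orders of $q^2$ rows, place the planar system on $q$ rows supplied by the Erdős–Szekeres theorem. Let the remaining rows be orthonormal and orthogonal to that plane. Then $\lambda=1$, while the spectral radius is at least $1-\pi^2/q$.

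## 5. The general split feasibility problem

We return to arbitrary nonempty closed convex sets $C$ and $Q$. After multiplying $A$ and $Q$ by the same positive scalar, we may assume that the rows of $A$ have length at most one. Let

$$G=\{(x,y)\mid y=Ax\},\qquad F=(C\times Q)\cap G .$$

The SFP asks for a point of $F$. Alternating orthogonal projections between $C\times Q$ and $G$ give the iteration

$$x^{k+1}=(I+A^TA)^{-1}(P_Cx^k+A^TP_QAx^k), \tag{5.1}$$

which, for invertible $A$, is of the type introduced in [4].

We replace the projection onto $G$ by four sweeps of the ART for the equations $Ax-y=0$. The step for row $j$ is

$$r=\frac{\langle a_j,x\rangle-y_j}{1+\|a_j\|^2},\qquad x\leftarrow x-ra_j,\qquad y_j\leftarrow y_j+r. \tag{5.2}$$

Choose $\sigma_1,\sigma_2$ by corollary 2.1 for the normalized rows of $[A,\,-I]$, and let $E$ be the matrix of those two sweeps. These orders depend only on $A$.

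**Algorithm 5.1.** *Let $z^0\in C\times Q$. Given $z^k=(x^k,y^k)$, apply (5.2) in the orders $\sigma_1$, $\sigma_2$, $\sigma_2$ reversed and $\sigma_1$ reversed. Then project the two components onto $C$ and $Q$. That is,*

$$z^{k+1}=P_{C\times Q}(E^TEz^k).$$

For the analysis only, put $W=(I-E^TE)^{1/2}$, and let $d$ denote Euclidean distance.

**Theorem 5.1.** *Let the rows of $A$ have length at most one. The following statements hold for all nonempty closed convex $C$ and $Q$, with an absolute constant $c>0$.*

*(a) If the SFP has a solution, then $z^k$ converges to a point of $F$, and*

$$d(z^{k+1},F)^2\leqslant d(z^k,F)^2-c\,d(z^k,G)^2,\qquad d(z^k,G)^2\leqslant\frac{d(z^0,F)^2}{c\,(k+1)}. \tag{5.3}$$

*(b) More generally, if $\|Wz\|$ attains its minimum over $C\times Q$, then $z^k$ converges to a minimizer $\hat z$, and*

$$d(\hat z,G)^2\leqslant c^{-1}\inf_{z\in C\times Q}d(z,G)^2 .$$

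**Proof.** The Gram matrix of the rows of $[A,\,-I]$ is $I+AA^T$, and its diagonal entries are at most $2$. After normalization of the rows, its smallest eigenvalue is at least $1/2$. The matrix $E$ fixes $G$ pointwise and, by corollary 2.1, contracts $G^\perp$ by an absolute factor less than one. Hence

$$c\,d(z,G)^2\leqslant\|Wz\|^2\leqslant d(z,G)^2. \tag{5.4}$$

The iteration is $z^{k+1}=P_{C\times Q}(z^k-W^TWz^k)$. This is the *CQ* algorithm for the matrix $W$ and the sets $C\times Q$ and $\{0\}$, with step size $1<2/\|W\|^2$. By Byrne's theorem [3, theorem 2.1], it converges to a minimizer of $\|Wz\|$ over $C\times Q$ whenever one exists. Together with (5.4), this proves (b) and the convergence in (a).

For $z^*\in F$, the nonexpansiveness of $P_{C\times Q}$ and of $E^T$ gives

$$\|z^{k+1}-z^*\|^2\leqslant\|E(z^k-z^*)\|^2=\|z^k-z^*\|^2-\|Wz^k\|^2. \tag{5.5}$$

This implies the first inequality in (5.3). Moreover, $z^{k+1}$ minimizes $\|Wz\|^2+\|E(z-z^k)\|^2$ over $C\times Q$, so $\|Wz^k\|$ is nonincreasing. Summing (5.5) gives $(k+1)\|Wz^k\|^2\leqslant d(z^0,F)^2$, and the second inequality follows. □

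With $c=1$, the inequalities (5.3) are the standard estimates for the exact alternating projections underlying (5.1). In particular, an error bound $d(z^k,G)^2\geqslant\kappa\,d(z^k,F)^2$ along the iterates gives the factor $1-c\kappa$ in place of $1-\kappa$. Each step of algorithm 5.1 costs four sweeps through $A$, one projection onto $C$ and one onto $Q$. No estimate of $L$ is needed.

If the two orders are drawn at random, theorem 2.1(b) gives the same conclusions with $c/\log^2(2M/\eta)$ in place of $c$. They hold with probability at least $1-\eta$, simultaneously for all $C$, $Q$ and $z^0$.

## 6. Summary

For consistent linear equations, the speed of the randomized ART can be obtained, up to an absolute constant in the exponent, by alternating between two fixed orders of the rows. By the example of Sun and Ye, two is the smallest number of orders that works for all systems. One order is enough under the redundancy condition (2.3). For arbitrary blocks, two random orders lose only a squared logarithm, and this loss is necessary up to a factor $(\log\log M)^2$.

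Applied to the equations $y=Ax$, the result replaces the matrix inverse in (5.1) by four sweeps through the rows, for all closed convex $C$ and $Q$, at a constant cost in the estimates.

The constants have not been optimized, and we have given no efficient construction of the orders that avoid the logarithm. Our result for general convex sets concerns algorithm 5.1, which projects onto $C$ and $Q$ once per cycle. We make no claim about the rate of the original BI*CQ* iteration with non-affine sets.

## References

[1] Akemann C and Weaver N 2014 A Lyapunov-type theorem from Kadison–Singer *Bull. London Math. Soc.* **46** 517–24

[2] Björck Å and Elfving T 1979 Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations *BIT* **19** 145–63

[3] Byrne C 2002 Iterative oblique projection onto convex sets and the split feasibility problem *Inverse Problems* **18** 441–53

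[4] Censor Y and Elfving T 1994 A multiprojection algorithm using Bregman projections in a product space *Numer. Algorithms* **8** 221–39

[5] Gordon R, Bender R and Herman G T 1970 Algebraic reconstruction techniques (ART) for three-dimensional electron microscopy and x-ray photography *J. Theor. Biol.* **29** 471–81

[6] Herman G T and Meyer L B 1993 Algebraic reconstruction techniques can be made computationally efficient *IEEE Trans. Med. Imaging* **12** 600–9

[7] Kaczmarz S 1937 Angenäherte Auflösung von Systemen linearer Gleichungen *Bull. Acad. Pol. Sci. Lett.* A **35** 355–7

[8] Lee C-P and Wright S J 2019 Random permutations fix a worst case for cyclic coordinate descent *IMA J. Numer. Anal.* **39** 1246–75

[9] Lee Y T and Sidford A 2013 Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems *Proc. 54th IEEE Symp. on Foundations of Computer Science* pp 147–56

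[10] Marcus A W, Spielman D A and Srivastava N 2015 Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem *Ann. Math.* **182** 327–50

[11] Nitzan S, Olevskii A and Ulanovskii A 2016 Exponential frames on unbounded sets *Proc. Am. Math. Soc.* **144** 109–18

[12] Oswald P 1994 On the convergence rate of SOR: a worst case estimate *Computing* **52** 245–55

[13] Oswald P and Zhou W 2017 Random reordering in SOR-type methods *Numer. Math.* **135** 1207–20

[14] Strohmer T and Vershynin R 2009 A randomized Kaczmarz algorithm with exponential convergence *J. Fourier Anal. Appl.* **15** 262–78

[15] Sun R and Ye Y 2021 Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version *Math. Program.* **185** 487–520

[16] Tropp J A 2012 User-friendly tail bounds for sums of random matrices *Found. Comput. Math.* **12** 389–434

[17] Xiao P, Xiao Z and Sun R 2021 Two symmetrized coordinate descent methods can be $O(n^2)$ times slower than the randomized version *SIAM J. Optim.* **31** 2726–52

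[18] Yu R and Diakonikolas J 2026 Tight convergence bounds for the classical Kaczmarz method *Preprint* arXiv:2609.32034

[19] Tight complexity of randomly permuted coordinate descent 2026 *Preprint* arXiv:2612.09654
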